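# Ekeland's Variational Principle with a Common Linear Multiplier in Cone Pseudo-Quasimetric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend the Ekeland principle of Bao and Soubeyran for cone pseudo-quasimetric spaces in two ways. The closed ordering cone may have empty interior if the image space is metrizable and locally convex, and the Pareto-type conclusion is accompanied by a linear multiplier. Under boundedness, limiting monotonicity and convergence hypotheses on a family of admissible moves, we find finitely many Ekeland points whose average outcome is no worse than the starting point, as measured by a prescribed monotone sublinear function. Each point minimizes its own perturbed objective over the admissible moves, after scalarization by one and the same positive functional. Neither convexity nor compactness is assumed. Admitting only worthwhile moves recovers the earlier theorem. All moves can be admitted when the space is forward complete, the objective is bounded below and positively lower semicontinuous, and the cone is solid and has a uniformly positive functional. The average inequality then holds exactly in the order of the cone, and $m$ points suffice in dimension $m$. The uniformly positive functional is necessary, and the number $m$ is sharp.

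**Key words and phrases.** Ekeland's variational principle, Cone pseudo-quasimetric, Linear scalarization, Nonsolid cone, Lottery, Group dynamics.

**MSC.** 49J53, 90C29, 46A40.

## 1 Introduction

Ekeland's variational principle (EVP) [1] uses completeness in place of compactness to produce an exact minimizer of a slightly perturbed function. Bao and Soubeyran [2, Theorem 3.2] proved a version in which both the objective $f$ and the asymmetric distance $q_\Theta$ take values in a space ordered by a solid, closed and convex cone $\Theta$. Given $x_0$ and $\lambda>0$, their hypotheses yield a point $x_*$ with

$$f(x_*)+\lambda q_\Theta(x_0,x_*)\le f(x_0), \tag{1}$$

$$f(x)+\lambda q_\Theta(x_*,x)\not\le f(x_*)\quad\text{for all } x \text{ at nonzero distance from } x_*. \tag{2}$$

They leave the removal of solidity for future research. A further difference from the scalar principle is that (2) only expresses non-domination. One would like a nonzero positive linear functional $w$ such that

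$$w\big(f(x)+\lambda q_\Theta(x_*,x)\big)\ge w\big(f(x_*)\big)\quad\text{for all }x. \tag{3}$$

The earlier results known to us fall short of this in one of two ways.

- i) Principles with cone-valued or set-valued distances, from Németh [3] and Khanh [4] to [5, 6, 7], allow nonsolid cones under various hypotheses. They conclude with non-domination, as in (2). Scalarizing functionals occur there in the assumptions and the proofs.
- ii) The scalar EVP, applied with a prescribed $w$, gives (3) but keeps only the image of (1) under $w$. Ha [8] treats Henig proper and super minimizers through dilating cones, with conclusions in terms of coderivatives.

In fact (1) and (3) can be incompatible, even on a space of three points (Example 3.8(a)). We show that they become compatible when (1) is required on average. For instance, let $\Theta=\mathbb R^m_+$, let the space be forward complete, and let the components of $f$ be bounded below and forward lower semicontinuous. Then there are at most $m$ points $x_i^*$, probabilities $p_i$, and a single $w\ge0$, $w\ne0$, such that every $x_i^*$ satisfies (2) and (3), and

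$$\sum_i p_i\big[f(x_i^*)+\lambda q_\Theta(x_0,x_i^*)\big]\le f(x_0).$$

For $m=1$ this is Ekeland's principle. Our main result, Theorem 3.2, contains this statement as well as the theorem of [2], the latter without solidity in metrizable locally convex spaces.

The question has a behavioral meaning. In [2], which follows the variational rationality approach [9], $x_*$ is a trap for a group: no move away from it is worthwhile to all members. Such a trap may dissolve as soon as the members can compensate each other or draw lots. Inequality (3) supplies exchange rates at which neither device can strictly benefit everyone.

Section 2 collects the preliminaries. Section 3 contains the principle, its consequences and the proofs of sharpness. Section 4 applies it to groups.

## 2 Basic Definitions and Preliminaries

### 2.1 Cones and scalarization

Let $Z$ be a real topological vector space and $\Theta$ a closed convex cone with $\{0\}\ne\Theta\ne Z$. It need not be pointed or normal. We write $a\le b$ for $b-a\in\Theta$, and $\Theta^+$ for the set of continuous linear functionals that are nonnegative on $\Theta$. Throughout, one of the following settings is in force.

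- **(A)** $\Theta$ is solid, $e\in\operatorname{int}\Theta$, and $s(z):=\inf\{t\in\mathbb R\mid z\le te\}$.
- **(B)** $Z$ is locally convex, its topology is given by a translation-invariant metric $d$, and $s(z):=d(z,-\Theta)$. If $Z$ is normed, $d$ is the norm distance.

Setting (A) is that of [2]. In both settings $s$ is finite, monotone and subadditive, $s(0)=0$, and $s(z)\le0$ if and only if $z\le0$. It is continuous and sublinear in (A), and also in (B) when $Z$ is normed. In (A), $s(z)\le t$ means $z\le te$, and $s(z)<0$ means $z\in-\operatorname{int}\Theta$; see [10, Theorem 2.3.1]. In both settings,

$$z\le0\iff v(z)\le0\ \text{ for all } v\in\Theta^+, \tag{4}$$

$$a_n\in\Theta,\ s(a_n)\to0\implies v(a_n)\to0\ \text{ for all } v\in\Theta^+. \tag{5}$$

The first fact follows from the separation theorem. The second holds because $a_n\le b_n$ for some $b_n\to0$.

**Definition 2.1. (scalarizing functions and weights).** A *scalarizing function* is a continuous, sublinear and monotone function $\sigma:Z\to\mathbb R$. Its set of *weights* is
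$$W_\sigma:=\{v:Z\to\mathbb R\text{ linear}\mid v\le\sigma\}.$$

The set $W_\sigma$ is a nonempty convex subset of $\Theta^+$. In (A) we have $W_s=\{v\in\Theta^+\mid v(e)=1\}$.

**Lemma 2.2. (Mazur–Orlicz theorem [11]; see also [12]).** *If $\tau:Z\to\mathbb R$ is sublinear and $D\subset Z$ is nonempty and convex, then there is a linear $v\le\tau$ with $\inf_D v=\inf_D\tau$.*

### 2.2 Cone pseudo-quasimetric spaces

**Definition 2.3. (cone pseudo-quasimetrics, [2]).** A mapping $q_\Theta:X\times X\to\Theta$ is a *cone pseudo-quasimetric* on $X$ if $q_\Theta(x,x)=0$ and $q_\Theta(x,z)\le q_\Theta(x,y)+q_\Theta(y,z)$ for all $x,y,z\in X$.

The function $q:=s\circ q_\Theta$ is then a scalar pseudo-quasimetric, and $q(x,y)=0$ exactly when $q_\Theta(x,y)\le0$. Put $\overline{\{x\}}:=\{y\mid q(x,y)=0\}$.

**Definition 2.4. (forward notions).** A sequence $\{y_n\}$ *forward converges* to $y$ if $q(y_n,y)\to0$. It is *forward Cauchy* if $\sup_{n\ge m}q(y_m,y_n)\to0$ as $m\to\infty$. The space is *forward complete* if all forward Cauchy sequences forward converge. A mapping $f:X\to Z$ is *positively lower semicontinuous* if $v(f(y))\le\liminf_n v(f(y_n))$ whenever $v\in\Theta^+$ and $q(y_n,y)\to0$.

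In (A), the first three notions agree with those of [2], by Propositions 2.10–2.12 of that paper.

## 3 A Variational Principle with a Common Multiplier

Fix a cone pseudo-quasimetric $q_\Theta$ on $X$, a mapping $f:X\to Z$, a point $x_0\in X$ and $\lambda>0$. Define the *net loss* of a move and the set of *worthwhile* moves by

$$c(x,y):=f(y)+\lambda q_\Theta(x,y)-f(x),\qquad S(x):=\{y\in X\mid c(x,y)\le0\}.$$

Then $c(x,x)=0$ and $c(x,z)\le c(x,y)+c(y,z)$. We call $x$ a *trap* if $S(x)\subset\overline{\{x\}}$. A *lottery* is a finitely supported probability measure on $X$.

**Definition 3.1. (admissible moves and Picard sequences).** A mapping $R:X\rightrightarrows X$ is *admissible* if $S(x)\subset R(x)$ for all $x$, and $R(y)\subset R(x)$ whenever $y\in R(x)$. A sequence is *$R$-Picard* if $y_{n+1}\in R(y_n)$ for all $n$. A move from $x$ to $y$ is *strict* if $f(x)\not\le f(y)$, and a sequence is *strict* if all its moves are strict.

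The two extreme examples are $R=S$ and $R\equiv X$.

**Theorem 3.2. (EVP with a common multiplier).** *Let $R$ be admissible and let $\sigma$ be a scalarizing function. Assume:*

- **(H1) (boundedness)** *$K:=\sup\{\sigma(f(x_0)-f(x))\mid x\in R(x_0)\}<\infty$.*
- **(H2) (limiting monotonicity)** *For every strict, forward Cauchy, $R$-Picard sequence $\{y_n\}$ in $R(x_0)$ there is $y\in\bigcap_m R(y_m)$ such that*
$$v(c(y_m,y))\le\liminf_{n\to\infty}v(c(y_m,y_n))\quad\text{for all } m \text{ and all } v\in\Theta^+. \tag{6}$$
- **(H3) (scalarized convergence)** *There is $v_0\in W_\sigma$ such that $q(y_n,y_{n+1})\to0$ for every $R$-Picard sequence in $R(x_0)$ whose length $\sum_n v_0(q_\Theta(y_n,y_{n+1}))$ is finite.*

*Let $\beta\le 0$ be the infimum of $\sigma$ over $\operatorname{conv}\{c(x_0,x)\mid x\in R(x_0)\}$, and let $\alpha=0$ or $\alpha>\beta$. Then there are $w\in W_\sigma$, points $x_1^*,\dots,x_k^*\in R(x_0)$ and numbers $p_i>0$ with $\sum_i p_i=1$ such that*

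- (i) $\sigma\Big(\sum_i p_i\big[f(x_i^*)+\lambda q_\Theta(x_0,x_i^*)\big]-f(x_0)\Big)\le\alpha$;
- (ii) $f(x)+\lambda q_\Theta(x_i^*,x)\not\le f(x_i^*)$ *for all $i$ and all $x\in X\setminus\overline{\{x_i^*\}}$;*
- (iii) $w\big(f(x)+\lambda q_\Theta(x_i^*,x)\big)\ge w\big(f(x_i^*)\big)$ *for all $i$ and all $x\in R(x_i^*)$.*

*If $Z$ has finite dimension, one can take $k\le\dim Z$.*

**Proof.** For $v\in W_\sigma$ define the *regret*
$$\rho_v(x):=\sup_{y\in R(x)}v(-c(x,y))\ge0 .$$
Assertion (iii) says that $\rho_w(x_i^*)=0$. The regret is convex in $v$. Since $R$ is admissible and $c$ satisfies the triangle inequality,

$$\rho_v(y)\le\rho_v(x)+v(c(x,y))\quad\text{for } y\in R(x). \tag{7}$$

By (H1), $\rho_v(x_0)\le K$. Hence $\rho_v$ is finite on $R(x_0)$, and $\beta\ge-K$.

**Step 1.** *Let $\{y_n\}$ be an $R$-Picard sequence in $R(x_0)$ of finite length, each of whose moves is strict or is a stay ($y_{n+1}=y_n$). Then some $y\in\bigcap_mR(y_m)$ satisfies (6).*

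Every subsequence is $R$-Picard, and has finite length by the triangle inequality. If $\{y_n\}$ were not forward Cauchy, there would be $\delta>0$ and $n_1<n_2<\cdots$ with $q(y_{n_{2j-1}},y_{n_{2j}})\ge\delta$ for all $j$. This contradicts (H3).

If the sequence is eventually constant, let $y$ be its final value. Otherwise delete the consecutive repetitions and apply (H2). The deletion does not change the lower limits in (6).

**Step 2.** *For every $y_0\in R(x_0)$, the set $S(y_0)$ contains a trap.*

Every $S$-Picard sequence $\{y_n\}$ in $R(x_0)$ has finite length, because
$$\lambda\sum_{n<N}v_0(q_\Theta(y_n,y_{n+1}))\le v_0(f(y_0)-f(y_N))\le v_0(f(y_0)-f(x_0))+K .$$
Put
$$r(x):=\sup\{\min\{1,q(a,b)\}\mid a\in S(x),\ b\in S(a)\}.$$
Then $r(y)\le r(x)$ for $y\in S(x)$, and $x$ is a trap if $r(x)=0$.

Suppose that $r>0$ on $S(y_0)$. Choose inductively $y_n'\in S(y_n)$ and $y_{n+1}\in S(y_n')$ with $q(y_n',y_{n+1})>r(y_n)/2$. Applying (H3) to $y_0,y_0',y_1,y_1',\dots$ gives $r(y_n)\to0$. The sequence $\{y_n\}$ is strict, since $f(y_n)\le f(y_{n+1})$ would give
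$$\lambda q_\Theta(y_n',y_{n+1})\le f(y_n')-f(y_{n+1})\le f(y_n)-f(y_{n+1})\le0,$$
and so $q(y_n',y_{n+1})=0$.

Take $y$ from Step 1. By (6) and (4), $y\in S(y_m)$ for all $m$. Thus $r(y)=0$, a contradiction.

Step 2 settles the case $\alpha=\beta=0$. Indeed, Lemma 2.2 then gives $w\in W_\sigma$ with $\rho_w(x_0)=0$. By (7), any trap in $S(x_0)$ satisfies (i)–(iii) with $k=1$. From now on $\alpha>\beta$, and we fix $\varepsilon>0$ with $\gamma:=\beta+2\varepsilon<\alpha$.

**Step 3.** *One random move.*

Let $\mu$ be a lottery on $R(x_0)$, and put $\rho_v(\mu):=\sum_x\mu(x)\rho_v(x)$. A *transition* $\pi$ assigns to each $x$ in the support of $\mu$ a lottery $\pi(x,\cdot)$ on $R(x)$. Its mean loss and its resulting lottery are
$$u:=\sum_{x,y}\mu(x)\pi(x,y)c(x,y),\qquad \mu'(y):=\sum_x\mu(x)\pi(x,y).$$
The set $D(\mu)$ of all mean losses is convex and contains $0$. For $v\in W_\sigma$, the definition of $\rho_v$ and the average of (7) give

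$$\inf_{D(\mu)}v=-\rho_v(\mu),\qquad \rho_v(\mu')\le\rho_v(\mu)+v(u). \tag{8}$$

Let $\tau\le\sigma$ be a scalarizing function, let $\eta>0$, and put $b:=\inf_{D(\mu)}\tau$. We claim that there are a linear $w'\le\tau$ and a transition using only stays and strict moves such that

$$\tau(u)\le\min\{0,b+\eta\},\qquad\rho_{w'}(\mu')\le\eta. \tag{9}$$

Lemma 2.2 gives $w'\le\tau$ with $b=-\rho_{w'}(\mu)$. In particular $b$ is finite. Since $0\in D(\mu)$, some transition satisfies the first inequality in (9). Replace each of its moves with $f(x)\le f(y)$ by a stay. Such moves have $c(x,y)\ge0$, so $\tau(u)$ does not increase. Now (8) yields $\rho_{w'}(\mu')\le-b+\tau(u)\le\eta$.

**Step 4.** *Construction of the multiplier.*

Let $\mu_0$ be the point mass at $x_0$, and let $\tau_0:=\sigma$. For $n=0,1,\dots$, apply Step 3 to $\mu_n$, $\tau_n$ and $\eta=\varepsilon4^{-n-1}$. This gives a transition $\pi_n$ with mean loss $u_n$ and resulting lottery $\mu_{n+1}$, and a weight $w_{n+1}\le\tau_n$. At the stages $n\ge1$ we use
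$$\tau_n:=(1-2^{-n})w_n+2^{-n}\sigma\le\sigma .$$

By construction, $\sigma(u_0)\le\beta+\varepsilon$, and $\rho_{w_n}(\mu_n)\le\varepsilon4^{-n}$ for $n\ge1$. For $n\ge1$, the inequality $\tau_n(u_n)\le0$ and (8) give
$$2^{-n}\sigma(u_n)\le-(1-2^{-n})w_n(u_n)\le\rho_{w_n}(\mu_n)\le\varepsilon4^{-n}.$$
So $\sigma(u_n)\le\varepsilon2^{-n}$. Put $z_n:=u_0+\dots+u_{n-1}$. Subadditivity of $\sigma$ and repeated use of (8) show that

$$\sigma(z_n)\le\gamma,\qquad \rho_v(\mu_n)\le\rho_v(x_0)+v(z_n)\le K+\gamma\qquad(n\ge1,\ v\in W_\sigma). \tag{10}$$

Evaluating $w_{n+1}\le\tau_n$ at $z$ and at $-z$ gives
$$|w_{n+1}(z)-w_n(z)|\le2^{-n}\big(\sigma(z)+\sigma(-z)\big)\qquad(n\ge1).$$
Hence $w_n$ converges pointwise to some $w\in W_\sigma$.

The inequality $w_{n+1}\le\tau_n$ can also be written as $\sigma-w_{n+1}\ge(1-2^{-n})(\sigma-w_n)$. Therefore
$$\sigma-w\ge\theta_n(\sigma-w_n),\quad\text{where }\ \theta_n:=\prod_{j\ge n}(1-2^{-j}),\quad 0<1-\theta_n\le2^{1-n}.$$
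This means that $v_n:=(w-\theta_nw_n)/(1-\theta_n)$ belongs to $W_\sigma$. Since $w=\theta_nw_n+(1-\theta_n)v_n$, convexity of the regret and (10) give

$$\rho_w(\mu_n)\le\varepsilon4^{-n}+2^{1-n}(K+\gamma)\qquad(n\ge1). \tag{11}$$

**Step 5.** *For every $v\in W_\sigma$ there is $y\in R(x_0)$ with $\rho_w(y)=0$ and $v(c(x_0,y))\le\gamma$.*

Let $\{\xi_n\}$ be the Markov chain with $\xi_0=x_0$ and transitions $\pi_n$. Each $\xi_n$ has law $\mu_n$ and takes finitely many values, so no measurable structure on $X$ is needed. Put
$$L_n:=\sum_{j<n}c(\xi_j,\xi_{j+1})=f(\xi_n)-f(x_0)+\lambda\sum_{j<n}q_\Theta(\xi_j,\xi_{j+1}).$$
Then $\mathbb EL_n=z_n$. For every $v\in W_\sigma$ and $n\ge1$, (H1) and (10) give

$$v(L_n)\ge-K+\lambda\sum_{j<n}v(q_\Theta(\xi_j,\xi_{j+1}))\ge-K,\qquad\mathbb E\,v(L_n)\le\gamma. \tag{12}$$

By Fatou's lemma, $\Lambda_v:=\liminf_nv(L_n)\ge-K$ satisfies $\mathbb E\Lambda_v\le\gamma$. Almost every path has the following properties:

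- it is $R$-Picard, and its moves are stays or strict moves;
- it has finite length, by (12) with $v=v_0$;
- $\rho_w(\xi_n)\to0$, because the bounds in (11) are summable;
- $\Lambda_w$ is finite.

Given $v$, choose such a path with $\Lambda_v\le\gamma$, and let $y$ be the point from Step 1. For $n\ge m$ we have $c(\xi_m,\xi_n)\le L_n-L_m$. Hence (6) with $m=0$ gives $v(c(x_0,y))\le\Lambda_v\le\gamma$. For every $m$, (7) and (6) give
$$\rho_w(y)\le\rho_w(\xi_m)+w(c(\xi_m,y))\le\rho_w(\xi_m)+\Lambda_w-w(L_m).$$
Letting $m\to\infty$ along a subsequence with $w(L_m)\to\Lambda_w$, we obtain $\rho_w(y)=0$.

**Step 6.** *The finite lottery.*

Let $T$ be the set of traps $x\in R(x_0)$ with $\rho_w(x)=0$. Given $v\in W_\sigma$, take $y$ from Step 5 and a trap $x\in S(y)$ from Step 2. Then $x\in T$ by (7), and $c(x_0,x)\le c(x_0,y)$. So $T\neq\emptyset$, and the convex set $D:=\operatorname{conv}\{c(x_0,x)\mid x\in T\}$ satisfies $\inf_Dv\le\gamma$ for every $v\in W_\sigma$.

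By Lemma 2.2, $\inf_D\sigma\le\gamma<\alpha$. Thus some $z=\sum_ip_ic(x_0,x_i^*)$ with $x_i^*\in T$ satisfies $\sigma(z)\le\alpha$. This proves (i)–(iii).

Finally, let $\dim Z<\infty$, and let $P$ be the polytope spanned by the vectors $c(x_0,x_i^*)$. Fix $a\in\Theta\setminus\{0\}$, and take the largest $t\ge0$ with $z-ta\in P$. The point $z-ta$ lies in a face of $P$, possibly $P$ itself, of dimension less than $\dim Z$. By Carathéodory's theorem it is a convex combination of at most $\dim Z$ of these vectors. Moreover, $\sigma(z-ta)\le\sigma(z)\le\alpha$. $\square$

The choice $R=S$ gives the following result. In setting (A) it is [2, Theorem 3.2], read as explained in Remark 3.9(a).

**Corollary 3.3. (EVP without solidity).** *In setting (A) or (B), assume that:*

- (a) *$f\ge\underline z$ on $S(x_0)$ for some $\underline z\in Z$;*
- (b) *for every strict, forward Cauchy, $S$-Picard sequence $\{y_n\}$ in $S(x_0)$ there is $y$ with $S(y)\subset S(y_n)$ for all $n$;*
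- (c) *$q(y_n,y_{n+1})\to0$ for every $S$-Picard sequence in $S(x_0)$ such that the partial sums of $\sum_n q_\Theta(y_n,y_{n+1})$ are bounded above.*

*Then $S(x_0)$ contains a trap $x_*$; that is, (1) and (2) hold.*

**Proof.** Take $R=S$ and any scalarizing function $\sigma$. Condition (a) gives (H1). It also bounds the partial sums in (c) by $\lambda^{-1}(f(x_0)-\underline z)$, so (H3) holds. The point $y$ in (b) lies in every $S(y_n)$. Hence
$$c(y_m,y)\le c(y_m,y_n)+c(y_n,y)\le c(y_m,y_n),$$
which gives (H2). Take $x_*:=x_1^*$. $\square$

To admit more moves we use the condition

**(H3′)** there is $\ell\in\Theta^+$ with $s\le\ell$ on $\Theta$.

We call such an $\ell$ *uniformly positive*. In (A), this is the sufficient condition (H3″) of [2, Proposition 3.3], up to scaling. It holds for $\mathbb R^m_+$ and $L^1_+$, and fails for $\ell^p_+$ with $1<p\le\infty$.

**Proposition 3.4. (sufficient conditions for (H1)–(H3)).** *For $V\subset\Theta^+$ put*
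$$R_V(x):=\{y\in X\mid v(c(x,y))\le0\text{ for all }v\in V\}.$$
*Then $R_V$ is admissible, $R_\emptyset\equiv X$ and $R_{\Theta^+}=S$. Suppose that $X$ is forward complete, that $f$ is bounded below and positively lower semicontinuous, and that (H3′) holds. Then (H1)–(H3) hold for $R_V$ and every scalarizing function $\sigma$ such that $W_\sigma$ contains a positive multiple of $\ell$.*

**Proof.** The first assertions follow from the triangle inequality for $c$ and from (4). Conditions (H1) and (H3) are immediate.

For (H2), let $y$ be a forward limit of the given sequence, and let $v\in\Theta^+$. By (5) and the inequality $q_\Theta(y_m,y)\le q_\Theta(y_m,y_n)+q_\Theta(y_n,y)$,
$$v(q_\Theta(y_m,y))\le\liminf_nv(q_\Theta(y_m,y_n)).$$
Together with the lower semicontinuity of $v\circ f$, this gives (6). For $v\in V$ the right-hand side of (6) is nonpositive, so $y\in R_V(y_m)$. $\square$

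**Corollary 3.5. (exact form for solid cones).** *In setting (A), let $X$ be forward complete, let $f$ be bounded below and positively lower semicontinuous, and assume (H3′). Then there are $w\in\Theta^+$ with $w(e)=1$ and a lottery $(p_i,x_i^*)_{i\le k}$ on traps, with $k\le\dim Z$, such that*

$$\sum_ip_i\big[f(x_i^*)+\lambda q_\Theta(x_0,x_i^*)\big]\le f(x_0) \tag{13}$$

*and every $x_i^*$ satisfies (3) on all of $X$.*

*If some convex combination of the vectors $c(x_0,x)$ lies in $-\operatorname{int}\Theta$, one can moreover arrange, for some $\kappa>0$, that $w\ge\kappa s$ on $\Theta$ and*

$$w\big(f(x)+\lambda q_\Theta(x_i^*,x)\big)\ge w\big(f(x_i^*)\big)+\kappa\,q(x_i^*,x)\quad\text{for all } i \text{ and all } x\in X. \tag{14}$$

**Proof.** Put $v_0:=\ell/\ell(e)\in W_s$. The first assertion is Theorem 3.2 with $R\equiv X$, $\sigma=s$ and $\alpha=0$.

Under the additional assumption, the value $\beta_0$ of $\beta$ for these data is negative. Let $f\ge\underline z$, and put $K_0:=s(f(x_0)-\underline z)$. For $0<t<1$, apply the theorem with $\sigma:=(1-t)s+tv_0\le s$ and with $\lambda':=(1-t)\lambda$ in place of $\lambda$. The new value of $\beta$ is at most $\beta_0$, so we may take $\alpha=\beta_0/2$. For the resulting lottery put
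$$Q:=\sum_ip_iq_\Theta(x_0,x_i^*),\qquad z':=\sum_ip_if(x_i^*)-f(x_0)+\lambda'Q .$$
Then
$$-K_0+\lambda'v_0(Q)\le v_0(z')\le\sigma(z')\le\beta_0/2 .$$
It follows that $s(Q)\le\ell(e)K_0/\lambda'$ and $(1-t)s(z')\le\beta_0/2+tK_0$. Hence
$$(1-t)\,s(z'+t\lambda Q)\le\beta_0/2+tK_0\big(1+\ell(e)\big).$$
For small $t$ the right-hand side is negative, and (13) holds.

Since $w\le\sigma$, we have $w\in tv_0+(1-t)W_s$. So $w(e)=1$, and $w\ge ts/\ell(e)$ on $\Theta$. Assertion (iii) for $\lambda'$ now gives (14) with $\kappa=\min\{t,t^2\lambda\}/\ell(e)$. Traps for $\lambda'$ are also traps for $\lambda$. $\square$

**Corollary 3.6. (multipliers for nonsolid cones).** *In setting (B) with $Z$ normed, let $X$ be forward complete, let $f$ be bounded below and positively lower semicontinuous, and assume (H3′). For every $M>0$ there are $w\in\ell+\Theta^+$ with $\|w-\ell\|\le M$ and a lottery $(p_i,x_i^*)$ on traps such that every $x_i^*$ satisfies (3) on all of $X$, and*

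$$\operatorname{dist}\Big(\sum_ip_i\,c(x_0,x_i^*),\,-\Theta\Big)\le\frac{\ell(f(x_0))-\inf_X\ell\circ f}{M}.$$

**Proof.** Take $R\equiv X$, $\sigma=\ell+Ms$ and $\alpha=0$. From $w-\ell\le Ms$ we get $w-\ell\in\Theta^+$ and $\|w-\ell\|\le M$. For $z=\sum_ip_ic(x_0,x_i^*)$, assertion (i) gives
$$Ms(z)\le-\ell(z)\le\ell(f(x_0))-\inf_X\ell\circ f. \qquad\square$$

The next result shows that (H3′) is exactly the condition on the cone under which these multipliers always exist. Call $w$ *strictly positive* if $w>0$ on $\Theta\setminus(-\Theta)$. The multiplier in Corollary 3.6 has this property.

**Proposition 3.7. (necessity of (H3′)).** *Suppose that (H3′) fails, either in setting (A) or in setting (B) with $Z$ a Banach space. Then there are a countable, forward complete space $X$ with symmetric $q_\Theta$ and a positively lower semicontinuous $f:X\to\Theta$ such that, for $\lambda=1$, no point satisfies (3) with $w\in\Theta^+$ nonzero (in the first case) or strictly positive (in the second case).*

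**Proof.** The set $H:=\{h\in\Theta\mid s(h)\ge1\}$ is nonempty, since otherwise $\ell=0$ satisfies (H3′). Suppose that $b:=\inf_{\operatorname{conv}H}s>0$. Then Lemma 2.2 gives $v\in W_s$ with $v\ge b$ on $H$, and $\ell=v/b$ satisfies (H3′) by homogeneity. So $b=0$. For each $n\ge1$, choose a finite set $H_n\subset H$ and $g_n\in\operatorname{conv}H_n$ with $s(g_n)<4^{-n}$.

There is $e\in\Theta$ with $g_n\le2^{-n}e$ for all $n$. In (A), the given $e$ works. In the Banach case, choose $a_n\ge g_n$ with $\|a_n\|<4^{-n}$, and put $e:=\sum_n2^na_n$. Here $e\not\le0$, because $e\ge 2g_1\ge ph$ for some $p>0$ and $h\in H_1$. In both cases, every $w$ of the kind in the statement has $w(e)>0$.

Let $X:=\{(n,h)\mid n\ge1,\ h\in H_n\}$, and define
$$q_\Theta\big((n,h),(n',h')\big):=h+h'\ \text{ for distinct points},\qquad f(n,h):=h+2^{2-n}e .$$
Distinct points are at distance $q\ge1$, so completeness and semicontinuity are automatic. We have
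$$c\big((n,h),(n+1,h')\big)=2h'-2^{1-n}e .$$
Averaging over $h'\in H_{n+1}$ with the coefficients of $g_{n+1}$ gives $2g_{n+1}-2^{1-n}e\le-2^{-n}e$. Thus, if $w\in\Theta^+$ and $w(e)>0$, inequality (3) fails at $(n,h)$. $\square$

**Example 3.8. (sharpness of the other restrictions).** Let $\lambda=1$, and let $\mathbf u_j$ denote the unit vectors.

(a) *The bound $k\le\dim Z$ is attained.* Let $m\ge2$, $\Theta=\mathbb R^m_+$, $e=(1,\dots,1)$, $X=\{0,\dots,m\}$ and $x_0=0$. Put $q_\Theta(x,y)=e/(4m)$ for $x\ne y$, $f(0)=0$, and $f(j)=e/(2m)-\mathbf u_j$ for $j\geq1$. Then
$$c(0,j)=\frac{3}{4m}e-\mathbf u_j .$$
Only $x_*=0$ satisfies (1). It fails (3) for every nonzero $w\ge0$, because the vectors $c(0,j)$ average to $-e/(4m)$. A lottery on $\{1,\dots,m\}$ satisfying (13) must give each point probability at least $3/(4m)$. Hence $k=m$.

(b) *The error in Corollary 3.6 cannot be removed.* Let $Z=\ell^1$, $\Theta=\ell^1_+$, $X=\{0,1,2,\dots\}$ and $x_0=0$. Put $q_\Theta(x,y)=\mathbf u_1$ for $x\ne y$, $f(0)=0$, and
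$$f(n)=-\mathbf u_1+4^{-n}\big(\tfrac12\mathbf u_{n+1}-\mathbf u_n\big)\qquad(n\ge1).$$
The hypotheses of the corollary hold. If $n\ge1$ is the largest point in the support of a lottery, then coordinate $n+1$ violates (13). So (13) forces the point mass at $0$. At that point, (3) requires $w(\mathbf u_{n+1})\ge2w(\mathbf u_n)$ for all $n$. The only bounded $w\ge0$ with this property is $w=0$.

(c) *Metrizability cannot simply be omitted from (B).* Let $Z=\mathbb R^{\omega_1}$ with the product topology and the usual cone, and let $X=\omega_1$. Put $f(x)=\mathbf 1_{[x,\omega_1)}$ and $q_\Theta(x,y)=|f(x)-f(y)|$. Then $f\ge0$ and $S(x)=[x,\omega_1)$. Every $S$-Picard sequence has an upper bound in $\omega_1$ and satisfies $q_\Theta(y_n,y_{n+1})\to0$ in $Z$. Yet every point admits a worthwhile move of nonzero distance.

**Remark 3.9. (comparisons and sources).**

(a) In Corollary 3.3, the term "strictly $\Theta$-decreasing" of [2] is read as $f(y_{n+1})\le f(y_n)$ and $f(y_n)\not\le f(y_{n+1})$. If it meant decrease by interior vectors, the statement would fail for $X=(0,1]$, $\Theta=\mathbb R^2_+$, $f(x)=(x,0)$, $q_\Theta(x,y)=(|x-y|,0)$ and $\lambda=1$. The Picard sequence in the conclusion of [2] can be taken to be $x_0,x_*,x_*,\dots$. If forward limits of Picard sequences, constant ones included, are unique, then $\overline{\{x_*\}}=\{x_*\}$, and (2) holds for all $x\ne x_*$.

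(b) Corollary 3.3 alone is a modest extension. It needs only Steps 1 and 2, which follow the ordering principles of Brézis–Browder [13] and Dancs–Hegedüs–Medvegyev [14]; see also [7]. Németh [3] already treated symmetric distances with values in regular, possibly nonsolid cones. An auxiliary preorder such as $R$ appears in the scalar results of Cobzaş [15]. The contribution claimed here is the combination of (i) and (iii) with a single $w$, together with its sharpness.

(c) Convexification by lotteries is classical; see [16, 17]. For finite $X$, the existence of a lottery with a common multiplier follows from linear programming duality. Without compactness, optimal lotteries need not exist. Applying the scalar EVP for each weight and then separating gives different multipliers at different points. Step 4 avoids this by small successive corrections of the weight, an idea modeled on the Bishop–Phelps–Bollobás theorem [18, 19]. The use of a random process in Step 5 is inspired by Edgar's noncompact Choquet theorem [20]. Obtaining (14) by decreasing $\lambda$ is a standard device.

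## 4 An Application to Group Dynamics

### 4.1 Worthwhile changes with lotteries

Consider the benchmark model of [2, Section 4.2] with agents $j\in J=\{1,\dots,m\}$. When the group moves from $x$ to $y$, agent $j$ has the advantage $A^j(x,y)=f^j(x)-f^j(y)$ and the inconvenience $I^j(x,y)$, where $I^j$ is a pseudo-quasimetric. The move is worthwhile to $j$ if the surplus
$$G^j(x,y):=A^j(x,y)-\lambda I^j(x,y)$$
is nonnegative. Here $\Theta=\mathbb R^m_+$, $e=(1,\dots,1)$, $q_\Theta=(I^j)_{j\in J}$ and $q=\max_jI^j$.

We let the group draw lots. The agents in a subset $J_0\subset J$ are cautious: they veto any lottery with an outcome that is not worthwhile to them. The others ask only for a nonnegative expected surplus. The admissible moves are therefore
$$R(x)=\{y\mid G^j(x,y)\ge0\text{ for all }j\in J_0\}.$$

### 4.2 Traps that withstand compensation

Assume that $(X,q)$ is forward complete and that each $f^j$ is bounded below and forward lower semicontinuous. Theorem 3.2 with $\sigma=s$ and Proposition 3.4 give weights $w^j\ge0$ with $\sum_jw^j=1$ and a lottery on at most $m$ positions $x_i^*$, with the following properties.

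- i) Every agent accepts the lottery: $\sum_ip_iG^j(x_0,x_i^*)\ge0$ for all $j$, and $G^j(x_0,x_i^*)\ge0$ for all $i$ if $j\in J_0$.
- ii) Every outcome is a trap.
- iii) We have $\sum_jw^jG^j(x_i^*,x)\le0$ for all $i$ and all $x\in R(x_i^*)$.

By iii), no admissible move gives every agent a positive surplus, even after side payments $t^j$ with $\sum_jw^jt^j\le0$. The weights do not depend on $i$. So the same holds in expectation for any plan of further admissible random moves that depends on the first draw. For $J_0=J$ we recover the traps of [2]. For $J_0=\emptyset$, property iii) covers every move in $X$.

Infinite groups can be modeled by $Z=L^1(J,\nu)$ for a probability space $(J,\nu)$, although the positive cone may then have empty interior. Under the assumptions of Corollary 3.6, with $\ell$ the integral, the weights satisfy $1\le w\le1+M$. The negative part of the expected surplus then has integral $O(1/M)$.

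## 5 Conclusions

Theorem 3.2 contains the principle of [2], extends it to nonsolid closed cones in metrizable locally convex spaces, and adds a linear multiplier common to finitely many traps. When all moves are admitted, the descent inequality holds only on average, and for nonsolid cones only up to an arbitrarily small error. Example 3.8 shows that neither restriction can be avoided in general. For solid cones, and for strictly positive multipliers in Banach spaces, Proposition 3.7 shows that a uniformly positive functional is also necessary.

We do not know which nonsolid cones allow exact average descent to points at which no further lottery of nonzero expected distance is worthwhile, if infinite supports are permitted and no multiplier is required.
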